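\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathscr I}
\newcommand{\cJ}{\mathscr J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\fm}{\mathfrak m}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\bG}{\bm G}
\newcommand{\bE}{\bm E}
\newcommand{\bW}{\bm W}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bg}{\bm g}
\newcommand{\bx}{\bm x}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{Resolution of Multiple Measurement Vector Imaging\\ without a Separation Condition}
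\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate how much of a multiple measurement vector (MMV) reconstruction, obtained by $\ell_{1,2}$ minimization, lies away from the support of the imaging scene. Borcea and Kocyigit bounded this error by an interaction coefficient, which is small only for well separated scatterers. For the Fourier sensing matrix of synthetic aperture radar (SAR), we replace separation by the condition that nearby scatterers have linearly independent responses across the views, with bounded condition number. The fraction of the reconstruction that lies more than $\rho$ resolution cells from the support then tends to zero with increasing $\rho$, up to noise and mesh terms. The decay is uniform in the number, the spacing and the strength of the scatterers. For orthogonal responses the rate is $1/\rho$, which is optimal. No such estimate holds for a single view. For general sensing matrices and orthogonal responses, we improve the known bound from linear to quadratic in the interaction coefficient.
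\end{abstract}

\section{Introduction}

Minimization of the $\ell_1$ norm and of its mixed variants is a standard way of forming images from band-limited data. In synthetic aperture radar (SAR), a scene can be observed from many sub-apertures. The reflectivity may change from one view to the next while its support stays the same. This leads to the multiple measurement vector (MMV) method, which minimizes the sum of the Euclidean norms of the rows of a reflectivity matrix $\bX$ \cite{BMPT}.

Exact recovery is too much to expect for realistic scenes. Building on \cite{BK15}, Borcea and Kocyigit \cite{BK} asked instead whether the reconstruction concentrates near the true support. Their main theorem shows that it does when an interaction coefficient is smaller than $1/2$. For the SAR matrix, this hypothesis fails as soon as two scatterers are within half a resolution cell of the sub-aperture. Their extension to clusters needs tight clusters with well separated centers, and a tolerance large enough to treat the inner structure of each cluster as noise.

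Separation is also the basic hypothesis in the theory of convex super-resolution. Recovery from Fourier data is exact and stable at a separation of about four cells \cite{CFG,CFG2}. Exact recovery was extended to MMV in \cite{YX,LC}, and Fernandez-Granda \cite{FG} lowered the constant to about $2.52$. With one view, recovery can fail at about two cells \cite{FD}. Separation can be avoided for positive sources \cite{dCG,SRR}, or by changing the algorithm, for example to a subspace or a Hankel matrix method \cite{LBJ,Xu}. These results identify the sources, and they assume that there are fewer sources than samples. We know of no earlier estimate that localizes the $\ell_{1,2}$ minimizer, down to zero tolerance, for scenes with arbitrarily many, arbitrarily close scatterers of complex reflectivity.

Our main result, Theorem \ref{thm:main}, is such an estimate for the SAR matrix. It has the same form as the theorem of \cite{BK}, but neither its hypothesis nor its conclusion involves the interaction coefficient. The usual proof by an interpolating dual certificate is unavailable, because $\bX$ need not be a minimizer. We show instead that the error is controlled by the change of the minimal norm when the aperture is slightly shortened. We bound this change with a differential inequality for orthogonal polynomials on the unit circle. A second and more elementary result, Theorem \ref{thm:gen}, sharpens the estimate of \cite{BK} for general sensing matrices.

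Section \ref{sec:theory} states the results and section \ref{sec:sar} interprets them for SAR. The theorems are proved in section \ref{sec:proofs}, and section \ref{sec:sum} is a summary. The examples that show sharpness are in Appendix \ref{ap:sharp}.

\section{Theory}\label{sec:theory}

We recall the known estimate in section \ref{sec:prelim} and state the new ones in section \ref{sec:res}. The notation follows \cite{BK}. The rows of $\bX$ are $\bx_{q\to}$, the columns of $\bG$ are $\bg_j$, and $\star$ is the conjugate transpose. We write $C$ for absolute constants and $C_\kappa$ for constants that depend only on $\kappa$. Their values may change from line to line.

\subsection{Preliminaries}\label{sec:prelim}

Let $\bG\in\CC^{N\times N_y}$ have unit columns, and let $\bX\in\CC^{N_y\times N_v}$ have nonempty row support $\cS$. The data are $\bG\bX+\bW$, where $\|\bW\|_F\le\ep$ and $\ep\ge0$. The reconstruction $\bX^\ep$ is any solution of
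\begin{equation}\label{eq:P}
\text{minimize }\ \|\bZ\|_{1,2}=\sum_j\|\bm z_{j\to}\|_2\quad\text{subject to}\quad\|\bG\bZ-\bG\bX-\bW\|_F\le\ep .
\end{equation}
Since $\bX$ is feasible,
\begin{equation}\label{eq:basic}
\|\bX^\ep\|_{1,2}\le\|\bX\|_{1,2},\qquad\|\bG(\bX^\ep-\bX)\|_F\le2\ep .
\end{equation}

Let $\mu(\cdot,\cdot)$ be the normalized Hermitian inner product. For each $j$, let $q_j\in\cS$ maximize $|\mu(\bg_j,\bg_q)|$ over $q\in\cS$, with $q_j=j$ if $j\in\cS$. The multiple view interaction coefficient is
\[
\cI=\max_j\ \sup_{\bm v_\to\ne0}\ \sum_{q\in\cS\setminus\{q_j\}}|\mu(\bg_j,\bg_q)|\,|\mu(\bm v_\to,\bx_{q\to})| .
\]
Let $\bE^{\ep,r}$ be the part of $\bX^\ep$ in the rows $j$ with $1-|\mu(\bg_j,\bg_{q_j})|\ge r$. The main theorem of \cite[section 2.2.2]{BK} gives
\begin{equation}\label{eq:BK}
\|\bE^{\ep,r}\|_{1,2}\le\frac{2\cI}{r}\|\bX^\ep\|_{1,2}+\frac{2\ep|\cS|}{r},\qquad\text{if }\ 2\cI<r<1 .
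\end{equation}

\subsection{Resolution theory}\label{sec:res}

\subsubsection{General sensing matrices}

To first order, only one direction $\bm v_\to$ matters in the definition of $\cI$. Let
\[
\cJ=\max_j\sum_{q\in\cS\setminus\{q_j\}}|\mu(\bg_j,\bg_q)|\,|\mu(\bx_{q_j\to},\bx_{q\to})|\le\cI .
\]
The following theorem is proved in section \ref{sec:pfgen}.

\begin{theorem}\label{thm:gen}
For every $r\in(0,1)$,
\[
\|\bE^{\ep,r}\|_{1,2}\le\frac{\min\{2\cI,\ 4\cJ+\cI^2\}}{r}\|\bX^\ep\|_{1,2}+\frac{6\ep\sqrt{|\cS|}}{r}.
\]
\end{theorem}

For orthogonal rows $\cJ=0$, so the factor $2\cI$ in \eqref{eq:BK} becomes $\cI^2$. For all rows, the noise term has order $\sqrt{|\cS|}$ instead of $|\cS|$. The theorem is informative only when $\cI<1$. We remove this restriction next.

\subsubsection{Estimation of the support without separation}

Let $\TT=\mathbb R/2\pi\mathbb Z$ and consider the sensing matrix
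\begin{equation}\label{eq:G}
G_{k,j}=N^{-1/2}e^{ikt_j},\qquad 0\le k\le N-1,
\end{equation}
for distinct mesh points $t_j\in\TT$. We call the length $2\pi/N$ a \emph{cell}. We assume that consecutive mesh points around $\TT$ are at most $\delta\le1/2$ cells apart.

We say that $\bX$ is \emph{$(\kappa,\rho)$-diverse} if the following holds for every arc of $\TT$ of length at most $\rho$ cells. The normalized rows $\bx_{q\to}/\|\bx_{q\to}\|_2$, with $q\in\cS$ and $t_q$ in the arc, are linearly independent, and the ratio of the extreme singular values of the matrix they form is at most $\kappa$. This condition does not involve the norms of the rows or the spacing of the points within the arc.

Define
\[
\omega=\frac{\kappa^2-1}{\kappa^2+1},\qquad\text{and}\qquad\gamma=\frac{1+\sqrt{1-2\omega^2}}2\in\Big[\frac12,1\Big]\quad\text{when }\kappa\le1+\sqrt2 .
\]
Our main theorem is proved in sections \ref{sec:one}--\ref{sec:pfmain}.

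\begin{theorem}\label{thm:main}
Let $\bG$ be given by \eqref{eq:G}, let $\rho\ge16$, and let $\bX$ be $(\kappa,\rho)$-diverse. Let $\bE^\ep_\rho$ be the part of $\bX^\ep$ at the mesh points that are at least $\rho$ cells away from $\{t_q:q\in\cS\}$. Then
\begin{equation}\label{eq:main}
\|\bE^\ep_\rho\|_{1,2}\le\big[C_\kappa\Theta(\rho)+3\delta^2\big]\|\bX^\ep\|_{1,2}+8\ep\sqrt{\rho|\cS|},
\end{equation}
where we may take
\begin{enumerate}
\item[(i)] $\Theta(\rho)=1/\rho$ and $\kappa=1$, if all the nonzero rows of $\bX$ are mutually orthogonal;
\item[(ii)] $\Theta(\rho)=\rho^{-\gamma}\log\rho$, if $\kappa\le1+\sqrt2$;
\item[(iii)] $\Theta(\rho)=(\log\log\rho)/(\log\rho)^2$, for any $\kappa<\infty$.
\end{enumerate}
\end{theorem}

The bracket in \eqref{eq:main} does not depend on $N$, $N_v$, $|\cS|$, the positions of the scatterers or their dynamic range. The coefficient $\cI$ can be arbitrarily large. The number of scatterers can exceed $N$, in which case the data do not determine $\bX$ even if $\cS$ is known. The proof also applies, with $\delta=0$, to minimization over all vector measures on $\TT$.

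The two theorems concern different scales. Theorem \ref{thm:gen} localizes separated scatterers to a fraction of a cell. Theorem \ref{thm:main} confines the image of a crowded scene to a number of cells around the support, and that number does not grow with the scene. We have not optimized $C_\kappa$.

\subsubsection{Sharpness and the role of the views}

The next proposition, proved in Appendix \ref{ap:sharp}, shows that the rate in case (i) is optimal and that diversity cannot be dropped.

\begin{proposition}\label{prop:sharp}
Let $\ep=0$ and let $N-1$ be a positive multiple of $4$. On suitable equispaced meshes, which can be arbitrarily fine, the following hold.
\begin{enumerate}
\item[(a)] There is an $\bX$ with two nonzero rows, which are orthogonal, such that every minimizer satisfies $\|\bE^0_\rho\|_{1,2}\ge\|\bX\|_{1,2}/(700\rho)$ for $1\le\rho\le(N-1)/9$.
\item[(b)] For $N_v=1$ there is an $\bX$, depending on $N$, with a unique minimizer, such that $\|\bE^0_\rho\|_{1,2}/\|\bX\|_{1,2}\to1$ as $N\to\infty$, for every fixed $\rho$.
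\end{enumerate}
\end{proposition}

Thus $\ell_1$ minimization with one view can move almost a whole scene arbitrarily many cells away from its support. By Theorem \ref{thm:main}, diverse views prevent this.

\section{SAR imaging with multiple sub-apertures}\label{sec:sar}

The cross-range SAR model of \cite[section 3.2]{BK}, with $N$ equispaced antenna positions in each sub-aperture, has the sensing matrix
\begin{equation}\label{eq:Gc}
G_{k,j}=N^{-1/2}e^{i(k-(N-1)/2)t_j},\qquad0\le k\le N-1 .
\end{equation}
Here $t_j$ is proportional to the cross-range of the $j$-th pixel, and $\TT$ is the unambiguous cross-range interval. A cell is the classical resolution of one sub-aperture. The factors $e^{-i(N-1)t_j/2}$ can be absorbed in the rows of the unknown. This changes neither the row norms nor the diversity, so Theorem \ref{thm:main} applies to \eqref{eq:Gc}.

Two scatterers $p,q$ within half a cell give $\cI\ge|\mu(\bg_p,\bg_q)|\ge2/\pi$, so \eqref{eq:BK} does not apply to them. Diversity, in contrast, follows from sufficiently distinct direction dependent reflectivities. Suppose that, for each $q\in\cS$, the correlations $|\mu(\bx_{q\to},\bx_{p\to})|$ with the other scatterers within $\rho$ cells sum to at most $\omega<1$. By Gershgorin's theorem, $\bX$ is $(\kappa,\rho)$-diverse with $\kappa^2=(1+\omega)/(1-\omega)$.

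Isotropic scatterers are diverse as well, because of the motion of the platform. Suppose that consecutive sub-apertures are shifted by $\Delta$ samples. With the phase linearized as in \cite[Appendix A]{BK}, the rows have the form $X_{q,v}=c_qe^{iv\Delta t_q}$.

\begin{proposition}
Let $X_{q,v}=c_qe^{iv\Delta t_q}$ for $1\le v\le N_v$. Suppose that the points $t_q$, $q\in\cS$, are at least $2\pi\ell/(N_v\Delta)$ apart, with $\ell>1$. Then \eqref{eq:main} holds for $16\le\rho\le N/(2\Delta)$, with $\kappa^2=(\ell+1)/(\ell-1)$. If $\ell\ge\sqrt2$, case (ii) applies with $\gamma=(1+\sqrt{1-2/\ell^2})/2$.
\end{proposition}

\begin{proof}
The inequality of Montgomery and Vaughan \cite{MV} gives
\[
\Big|\sum_{v=1}^{N_v}\Big|\sum_qb_qe^{iv\theta_q}\Big|^2-N_v\sum_q|b_q|^2\Big|\le\frac{2\pi}{\theta}\sum_q|b_q|^2
\]
when the $\theta_q$ are at least $\theta$ apart modulo $2\pi$. For $t_q$ in an arc of $\rho$ cells, the points $\theta_q=\Delta t_q$ lie in a half circle, so we can take $\theta=2\pi\ell/N_v$. The Gram matrix of the normalized rows therefore has its spectrum in $[1-1/\ell,1+1/\ell]$.
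\end{proof}

The length $2\pi/(N_v\Delta)$ is the classical resolution of the whole path of the sub-aperture centers. For a long path it is a small fraction of a cell.

\section{Proofs}\label{sec:proofs}

Section \ref{sec:pfgen} is independent of the rest. For Theorem \ref{thm:main}, we estimate the change of the minimal norm due to one sample in section \ref{sec:one}, and due to a fraction of the aperture in section \ref{sec:many}. Section \ref{sec:pfmain} turns this into localization.

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:pfgen}

We may assume that $\min\{2\cI,4\cJ+\cI^2\}<r$, since otherwise the claim is trivial. Then $\cI<1$. As in \cite{BK}, we test with $\bP=\bG\widehat\bX$, where $\widehat\bX$ is $\bX$ with its nonzero rows normalized. We have
\[
\bg_j^\star\bP=\mu(\bg_j,\bg_{q_j})\widehat\bx_{q_j\to}+\bm b_j,\qquad\|\bm b_j\|_2\le\cI,\qquad|\bm b_j\widehat\bx_{q_j\to}^\star|\le\cJ .
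\]
Hence $\|\bg_j^\star\bP\|_2\le f(|\mu(\bg_j,\bg_{q_j})|)$, where $f(s)=(s^2+2s\cJ+\cI^2)^{1/2}\le s+\cI$. Taking $j\in\cS$ also gives
\[
\Re\tr(\bP^\star\bG\bX)\ge(1-\cJ)\|\bX\|_{1,2},\qquad\|\bP\|_F^2\le(1+\cJ)|\cS| .
\]
Put $a=f(1)$, $b=f(1-r)$ and $c=1-\cJ$. We have $\Re\tr(\bP^\star\bG\bX^\ep)\le a\|\bX^\ep\|_{1,2}-(a-b)\|\bE^{\ep,r}\|_{1,2}$, so \eqref{eq:basic} yields
\[
(a-b)\|\bE^{\ep,r}\|_{1,2}\le(a-c)\|\bX^\ep\|_{1,2}+2\ep\sqrt{(1+\cJ)|\cS|}.
\]

If $2\cI<r$, then $0\le a-c\le2\cI$ and $c-b\ge r-2\cI$, so $(a-c)/(a-b)\le2\cI/r$. If $4\cJ+\cI^2<r$, then
\[
a^2-c^2\le4\cJ+\cI^2<r\le r(2-r+2\cJ)=a^2-b^2 .
\]
In this case $b<c$, and $(a-c)/(a-b)\le(a^2-c^2)/(a^2-b^2)\le(4\cJ+\cI^2)/r$. Finally,
\[
a-b\ge\frac{r(2-r+2\cJ)}{2-r+2\cI}\ge\frac{r(1+2\cJ)}{1+2\cI}\ge\frac{r(1+2\cJ)}3,
\]
which gives the noise term. \qed

\subsection{The effect of one more sample}\label{sec:one}

Let $\fm$ be the uniform probability measure on $\TT$. A \emph{scene} is a finitely supported measure $\bY=\sum_q\bm y_{q\to}\delta_{t_q}$ whose values are row vectors. We identify matrices with scenes, so that the $\ell_{1,2}$ norm is the total variation $\|\bY\|=|\bY|(\TT)$. For an interval $\Lambda$ of integers, let
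\[
V_\Lambda(\bY)=\min\Big\{\|\bZ\|:\ \int e^{ikt}d\bZ=\int e^{ikt}d\bY\ \text{ for all }k\in\Lambda\Big\},
\]
where $\bZ$ ranges over all finite vector measures, and $V_\emptyset=0$. This is the norm of Beurling's minimal extrapolation \cite{dCG,BL}. It is a seminorm in $\bY$ and it increases with $\Lambda$. By duality,
\begin{equation}\label{eq:dual}
V_\Lambda(\bY)=\max\ \Re\int d\bY(t)\,\bP(t),
\end{equation}
over column vector trigonometric polynomials $\bP$ with frequencies in $\Lambda$ and $\|\bP(t)\|_2\le1$ on $\TT$.

We call $\bY$ \emph{$\kappa$-conditioned} if there is a finite positive measure $\nu$ such that
\begin{equation}\label{eq:cond}
\int|f|^2d\nu\le\cR(f):=\Big\|\int f\,d\bY\Big\|_2^2\le\kappa^2\int|f|^2d\nu
\end{equation}
for all scalar functions $f$. This holds if the normalized rows are independent with condition number at most $\kappa$. Indeed, take $\nu=s_{\min}^2\sum_q\|\bm y_{q\to}\|_2^2\delta_{t_q}$, where $s_{\min}$ is their smallest singular value. Property \eqref{eq:cond} is preserved when $\bY$ is multiplied by a scalar function or pushed forward by a map of $\TT$.

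\begin{lemma}\label{lem:one}
Let $\bY$ be $\kappa$-conditioned, and let $\Lambda\subset\Lambda'$ be intervals of $L\ge2$ and $L+1$ integers. Then
\[
V_{\Lambda'}(\bY)\le(1+\tau(L))V_\Lambda(\bY),
\]
with $\tau(L)=6\kappa^2/\log^2L$. If $\kappa\le1+\sqrt2$, this also holds with $\tau(L)=CL^{-\gamma}$.
\end{lemma}

\begin{proof}
After a modulation and a reflection, $\Lambda=\{0,\dots,L-1\}$ and $\Lambda'=\{0,\dots,L\}$. We identify $\TT$ with the unit circle and write $V=V_\Lambda(\bY)$.

We may assume that the matrix $R$ of the form $\cR$ on polynomials of degree less than $L$ is positive definite. To arrange this, append $L$ new coordinates and put a mass $\eta$ in each of them, at $L$ distinct points. This preserves \eqref{eq:cond} and changes both minimal norms by at most $L\eta$. We then let $\eta\to0$.

\medskip\noindent\emph{Step 1. The optimal weight.}
We use the Toeplitz formulation of the minimal norm, known from \cite{YX,LC,SPP}, and derive the part that we need. The function $T_{00}+\tr(T^{-1}R)$ has compact sublevel sets in the cone of positive definite Hermitian Toeplitz matrices of size $L$. Let $T$ be a minimizer.

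The matrix $T$ defines an inner product on polynomials of degree less than $L$. Let $\varphi_0,\dots,\varphi_{L-1}$ be the orthonormal polynomials, and set
\[
\Phi(z)=z^{L-1}\overline{\varphi_{L-1}(1/\bar z)},\qquad\varphi_L(z)=z\varphi_{L-1}(z),\qquad K(z,x)=\sum_{k<L}\varphi_k(z)\overline{\varphi_k(x)} .
\]
We use the Bernstein--Szeg\H o theorem and the Christoffel--Darboux formula \cite[sections 1.7 and 2.2]{Simon}. They say that $\Phi$ has no zero in the closed disc, that $\varphi_0,\dots,\varphi_L$ are orthonormal for $d\sigma=|\Phi|^{-2}d\fm$, and that
\begin{equation}\label{eq:CD}
K(z,x)=\Phi(z)\overline{\Phi(x)}\,\frac{1-B(z)\overline{B(x)}}{1-z\bar x},\qquad B=\varphi_L/\Phi .
\end{equation}
The function $B$ is a finite Blaschke product with $B(0)=0$.

Let $\bQ(z)=\int K(x,z)\,d\bY(x)$. For $|z|=1$, we may perturb $T$ with either sign by the Toeplitz matrix of the form $f\mapsto|f(z)|^2$. The derivative of the objective in this direction is $1-\cR(K(\cdot,z))$, and it must vanish. Since $\bQ(z)^\star$ is a polynomial, we conclude that
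\begin{equation}\label{eq:Q}
\|\bQ(z)\|_2=1\ \text{ for }|z|=1,\qquad\|\bQ(z)\|_2\le1\ \text{ for }|z|<1 .
\end{equation}
By orthonormality and \eqref{eq:dual},
\[
\sigma(\TT)=\int\|\bQ\|_2^2\,d\sigma=\sum_{k<L}\cR(\varphi_k)=\int d\bY\,\bQ^\star\le V .
\]
Let $\bQ_1=\sum_{k\le L}\overline{\varphi_k}\int\varphi_k\,d\bY$. The measure $\bQ_1\sigma$ has the same moments as $\bY$ on $\Lambda'$, and its norm is at most $\frac12\int(1+\|\bQ_1\|_2^2)\,d\sigma$. Therefore
\begin{equation}\label{eq:step}
V_{\Lambda'}(\bY)\le V+\frac12\cR(\varphi_L)\le V+\frac{\kappa^2}2\int|\Phi|^2d\nu .
\end{equation}

\noindent\emph{Step 2. A function on the disc.}
For $|z|<1$ define
\[
p(z)=\frac1{K(z,z)}\int|K(x,z)|^2d\nu(x).
\]
Let $\mathsf P(z,x)=(1-|z|^2)/|1-z\bar x|^2$ be the Poisson kernel. By \eqref{eq:CD},
\begin{equation}\label{eq:p}
p(z)=\int\frac{u_x(z)}{v_x(z)}\,|\Phi(x)|^2d\nu(x),\qquad u_x(z)=\mathsf P(z,x),\quad v_x(z)=\mathsf P(B(z),B(x)).
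\end{equation}
The functions $u_x$ and $v_x$ are positive and harmonic, and equal one at the origin. Their ratio is the quotient that appears in Julia's lemma. In particular, the last integral in \eqref{eq:step} is $p(0)$.

Let $\langle\cdot\rangle_y$ denote the mean over the circle $|z|=e^{-y}$, and let $M(y)=\langle p\rangle_y$. By \eqref{eq:cond} and \eqref{eq:Q}, $p(z)\le1/K(z,z)$. Apply the inequality $|f(z)|^2\le K(z,z)\int|f|^2d\sigma$ to $f(x)=\sum_{k<L}(\bar zx)^k$, and average over the argument of $z$. This gives
\begin{equation}\label{eq:M}
M(y)\le\Big\langle\frac1{K(z,z)}\Big\rangle_y\le\frac{1-e^{-2y}}{1-e^{-2Ly}}\,V\le3yV,\qquad y\ge1/L .
\end{equation}

\noindent\emph{Step 3. Arbitrary $\kappa$.}
Take $y=1/L$. We have $\langle v_x\rangle_y=1$ and $|1-e^{-y+it}|\le y+|t|$. The Cauchy--Schwarz inequality gives
\[
\langle u_x/v_x\rangle_y\ge\langle\sqrt{u_x}\rangle_y^2\ge(1-e^{-2y})\,\pi^{-2}\log^2(1+\pi L).
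\]
Integrating as in \eqref{eq:p} and using \eqref{eq:M}, we get $p(0)\le12V/\log^2L$. With \eqref{eq:step}, this proves the first claim.

\medskip\noindent\emph{Step 4. A differential inequality.}
Let $\partial=\partial/\partial z$. Direct differentiation gives
\[
\partial u_x=\frac{\bar x}{(1-z\bar x)^2},\qquad\partial v_x=\frac{B'(z)\overline{B(x)}}{(1-B(z)\overline{B(x)})^2}.
\]
Hence
\begin{equation}\label{eq:grad}
|\partial\log u_x|=\frac1{1-|z|^2},\qquad|\partial\log v_x|=\frac{\beta}{1-|z|^2},\qquad\beta=\frac{(1-|z|^2)|B'(z)|}{1-|B(z)|^2},
\end{equation}
and $\beta\le1$ by the Schwarz--Pick lemma. Note that $\beta$ does not depend on $x$. For positive harmonic functions $u,v$,
\[
\partial\bar\partial\,\frac uv=2|\partial\log v|^2\,\frac uv-2\Re\frac{\partial u\,\overline{\partial v}}{v^2}.
\]
We insert this in \eqref{eq:p}. Using \eqref{eq:CD} and the identity $B(x)=x^L\overline{\Phi(x)}/\Phi(x)$ for $|x|=1$, we find
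\begin{equation}\label{eq:lap}
\partial\bar\partial p=\frac{2\beta^2p}{(1-|z|^2)^2}-2\Re\frac{\overline{B'(z)}\,\Xi(z)}{(1-|B(z)|^2)^2\,\Phi(z)^2},\qquad\Xi(z)=\int x^{L-1}K(z,x)^2d\nu(x).
\end{equation}

We now use the optimality of $T$ to bound $\Xi$. On the circle put $f_z(x)=K(x,z)$ and $f_z^\#(x)=x^{L-1}K(z,x)$. Then $|f_z^\#|=|f_z|$ and $\Xi(z)=\int f_z^\#\overline{f_z}\,d\nu$. The functions $x^{L-1}\overline{\varphi_k(x)}$, $k<L$, are another orthonormal basis of the same space of polynomials. Computing $K$ in this basis shows that $f_z^\#=z^{L-1}f_z$ when $|z|=1$. By \eqref{eq:Q},
\begin{equation}\label{eq:orth}
\Big(\int f_z^\#\,d\bY\Big)\Big(\int f_z\,d\bY\Big)^{\star}=z^{L-1}
\end{equation}
for $|z|=1$. Both sides are polynomials in $z$, so \eqref{eq:orth} holds for all $z$.

By \eqref{eq:cond}, the Hermitian form $\frac2{1+\kappa^2}\cR(f)-\int|f|^2d\nu$ has norm at most $\omega$ on $L^2(\nu)$. Evaluating it on the pair $(f_z^\#,f_z)$ and using \eqref{eq:orth}, we obtain
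\[
|\Xi(z)|\le\omega K(z,z)p(z)+|z|^{L-1}.
\]
Substitution in \eqref{eq:lap}, with $K(z,z)$ given by \eqref{eq:CD}, yields
\[
(1-|z|^2)^2\,\partial\bar\partial p\ge2(\beta^2-\omega\beta)p-\frac{2\beta|z|^{L-1}}{K(z,z)}\ge-\frac{\omega^2}2p-\frac{2|z|^{L-1}}{K(z,z)} .
\]
Now $M''(y)=\langle4|z|^2\partial\bar\partial p\rangle_y$ and $4|z|^2/(1-|z|^2)^2=1/\sinh^2y\le1/y^2$. By \eqref{eq:M},
\begin{equation}\label{eq:ode}
M''(y)+\frac{\omega^2}{2y^2}M(y)\ge-\frac{6V}{y}e^{-(L-1)y},\qquad y\ge1/L .
\end{equation}

\noindent\emph{Step 5. Comparison.}
Let $\kappa\le1+\sqrt2$, so that $\gamma(1-\gamma)=\omega^2/2$. On $[1/L,4]$, the function $\psi(y)=y^\gamma-L^{-\gamma}$ satisfies $0\le\psi\le y^\gamma$ and $\psi''+\omega^2\psi/(2y^2)\le0$. Let $H=\psi'M-\psi M'$. By \eqref{eq:ode} and \eqref{eq:M},
\[
H'(y)\le6Vy^{\gamma-1}e^{-(L-1)y},\qquad H(1/L)\le3VL^{-\gamma}.
\]
Since $1/2\le\gamma\le1$, integration gives $H(4)\le CVL^{-\gamma}$.

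On the other hand, \eqref{eq:p} and \eqref{eq:grad} give $|M'(y)|\le2M(y)/\sinh y$. Therefore
\[
H(4)\ge4^\gamma\Big(\frac18-\frac2{\sinh4}\Big)M(4)\ge\frac{M(4)}{10},\qquad p(0)=\lim_{y\to\infty}M(y)\le\coth^2(2)\,M(4).
\]
Thus $p(0)\le CVL^{-\gamma}$, and \eqref{eq:step} proves the second claim.
\end{proof}

\subsection{The effect of shortening the aperture}\label{sec:many}

Let $\Lambda_m=\{m,\dots,N-1-m\}$, which is empty if $2m>N-1$. The data correspond to $\Lambda_0$. Throughout this section $\bY$ is a $(\kappa,\rho)$-diverse scene and $\rho_0\le\rho\le N$, where $\rho_0\ge16$ is sufficiently large depending on $\kappa$.

Diversity is preserved under multiplication by scalar functions. The singular values in its definition lie in $[1/\kappa,\kappa]$, because the rows are normalized. Hence, if $f$ vanishes outside an arc of $\rho$ cells,
\begin{equation}\label{eq:riesz}
\kappa^{-2}\sum_q|f(t_q)|^2\|\bm y_{q\to}\|_2^2\le\Big\|\int f\,d\bY\Big\|_2^2\le\kappa^2\sum_q|f(t_q)|^2\|\bm y_{q\to}\|_2^2 .
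\end{equation}

Partition $\TT$ into $N$ arcs of one cell, with centers $s_c$. Let $\bY_c$ be the part of $\bY$ in the $c$-th arc, and put $\cN(\bY)=\sum_c\|\bY_c\|_F$.

\begin{lemma}\label{lem:comp}
We have $\cN(\bY)\le C_\kappa V_{\Lambda_0}(\bY)$. If $|\Lambda|\le2N$, then $V_\Lambda(\bY)\le C_\kappa\cN(\bY)$.
\end{lemma}

\begin{proof}
For the second claim, modulate so that $0\in\Lambda$, and let $\bP$ be as in \eqref{eq:dual}. Bernstein's inequality gives $\|\bP^{(l)}(t)\|_2\le(2N)^l$. By \eqref{eq:riesz}, $\|\int(t-s_c)^ld\bY_c\|_2\le\kappa(\pi/N)^l\|\bY_c\|_F$. The Taylor series of $\bP$ at $s_c$ then gives $|\int d\bY_c\,\bP|\le\kappa e^{2\pi}\|\bY_c\|_F$, and we sum over $c$.

For the first claim, let $l=\lceil N/2\rceil$ and $F(t)=\big[\sin(lt/2)/(l\sin(t/2))\big]^2$. Then $F\ge4/\pi^2$ for $|t|\le\pi/N$, and $F(t)\le\min\{1,(2\pi/(Nt))^2\}$ for $|t|\le\pi$. The functions $F_c(t)=e^{i(l-1)t}F(t-s_c)$ have frequencies in $\Lambda_0$ and satisfy $\sum_c|F_c|\le C$. Therefore
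\[
\sum_c\Big\|\int F_c\,d\bY\Big\|_2\le CV_{\Lambda_0}(\bY).
\]
Split each integral at distance $\rho/2$ cells from $s_c$. By \eqref{eq:riesz}, the near part has norm at least $4\|\bY_c\|_F/(\pi^2\kappa)$. Applying \eqref{eq:riesz} cell by cell and using the decay of $F$, we see that the norms of the far parts sum to at most $C\kappa\cN(\bY)/\rho$. The claim follows when $\rho_0$ is a large multiple of $\kappa^2$.
\end{proof}

In cases (ii) and (iii), iterating Lemma \ref{lem:one} would give a bound that deteriorates with $N$. We avoid this by cutting the scene into short pieces and rescaling each piece.

\begin{lemma}\label{lem:many}
In each case of Theorem \ref{thm:main}, with $\bY$ in place of $\bX$, and for every integer $m\ge0$,
\[
V_{\Lambda_m}(\bY)\ge\Big[1-C_\kappa\Theta(\rho)\Big(1+\frac{m\rho}N\Big)\Big]V_{\Lambda_0}(\bY).
\]
\end{lemma}

\begin{proof}
Write $V=V_{\Lambda_0}(\bY)$. The left side decreases with $m$, and $\lceil N/(2\rho)\rceil\le N/\rho$. We may therefore assume that $m\ge N/(2\rho)$.

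Put $\lambda=N/m$. On $[16,\infty)$ the function $\Theta(s)$ decreases and $s\Theta(s)$ does not decrease. Hence $\Theta(\max\{\lambda,16\})\le\Theta(\rho)(1+\rho/\lambda)$. It is thus enough to prove
\begin{equation}\label{eq:goal}
V_{\Lambda_m}(\bY)\ge[1-C_\kappa\Theta(\lambda)]V
\end{equation}
for $\lambda$ larger than a constant depending on $\kappa$. In case (i), \eqref{eq:goal} follows from $2m$ applications of Lemma \ref{lem:one}, with $\gamma=1$ and $L\ge N/2$.

In case (ii) let $k=\lceil\log_2\lambda\rceil$, and in case (iii) let $k=\lceil2\log_2\log\lambda\rceil$. Consider the Jackson kernel
\[
\phi(t)=\frac1A\Big[\frac{\sin2mt}{4m\sin(t/2)}\Big]^{2k},\qquad\int\phi\,d\fm=1,
\]
which has degree less than $4km$. The square of the bracket exceeds $0.7$ for $|t|\le1/(2m)$, so $A\ge0.7^k/(2\pi m)$. For $|t|\le\pi$, the bracket is at most $\pi/(4m|t|)$ in modulus. Write $\phi=\phi^0+\phi^1$, where $\phi^0$ is the restriction to $|t|\le\pi/(2m)$. The two bounds give
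\begin{equation}\label{eq:tail}
\int\sup_{|s|\le\pi/N}\phi^1(t+s)\,d\fm(t)\le\frac1{2\pi A}\cdot\frac{4\pi}m\,4^{-k}\le13\cdot2^{-k}.
\end{equation}

A subscript $u$ on a kernel denotes translation by $u\in\TT$. Let $\Pi$ denote the push-forward by $t\mapsto mt$, and define
\[
\bY_u=\Pi(\phi_u\bY),\qquad\bY_u^0=\Pi(\phi_u^0\bY).
\]
With $n'=\lfloor(N-1)/m\rfloor$, let $V_+$ and $V_-$ be the minimal norms for the frequency intervals $[-4k,n'+4k]$ and $[4k+1,n'-4k-1]$. For large $\lambda$, the second interval contains at least $\lambda/2$ integers, and $8km\le N$. We make four comparisons.

\smallskip\noindent\emph{(a) Passing to the pieces.}
Let $\bZ$ attain $V_{\Lambda_m}(\bY)$. If $4k+1\le j\le n'-4k-1$, the function $\phi_u(t)e^{ijmt}$ has frequencies in $\Lambda_m$. So $\Pi(\phi_u\bZ)$ is admissible for $V_-(\bY_u)$. Averaging over $u$,
\[
\int V_-(\bY_u)\,d\fm(u)\le V_{\Lambda_m}(\bY).
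\]

\noindent\emph{(b) Removing the tails.}
Let $\Lambda=[-4km,N-1+4km]$. By Lemma \ref{lem:comp},
\[
V_\pm(\bY_u-\bY_u^0)\le V_\Lambda(\phi^1_u\bY)\le C_\kappa\cN(\phi_u^1\bY).
\]
Then \eqref{eq:tail} and Lemma \ref{lem:comp} give
\[
\int V_\pm(\bY_u-\bY_u^0)\,d\fm(u)\le C_\kappa2^{-k}\cN(\bY)\le C_\kappa2^{-k}V .
\]

\noindent\emph{(c) Adding samples.}
The scene $\phi_u^0\bY$ lies in an arc of length $\pi/m\le2\pi\rho/N$. Hence it is $\kappa$-conditioned, and so is $\bY_u^0$. Applying Lemma \ref{lem:one} $16k+2$ times gives
\[
V_-(\bY_u^0)\ge\big[1-(16k+2)\tau(\lambda/2)\big]V_+(\bY_u^0).
\]

\noindent\emph{(d) Returning to the scene.}
Let $w(t)=\int_{|s-t|\le\pi/m}\phi(s)\,d\fm(s)$. This is a nonnegative trigonometric polynomial of degree less than $4km$, and $\sum_{l=0}^{m-1}w(t+2\pi l/m)=1$. Let $\bP$ attain the maximum in \eqref{eq:dual} for $V$, and define $\bP_u$ by
\[
\bP_u(mt)=\sum_{l=0}^{m-1}(w_u\bP)(t+2\pi l/m).
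\]
Then $\|\bP_u\|_2\le1$ on $\TT$, and $\bP_u$ has frequencies in $[-4k,n'+4k]$. By \eqref{eq:dual},
\[
\int V_+(\bY_u)\,d\fm(u)\ge\sum_{l=0}^{m-1}c_l\,\Re\int d\bY(t)\,\bP(t+2\pi l/m),\qquad c_l=\int\phi(s)\,w(s+2\pi l/m)\,d\fm(s).
\]
The $c_l$ are nonnegative and sum to one. By \eqref{eq:tail}, $c_0\ge(\int\phi^0d\fm)^2\ge1-26\cdot2^{-k}$. Every translate of $\bP$ is admissible in \eqref{eq:dual}, so the integrals against $\bY$ have modulus at most $V$. The right side is therefore at least $(2c_0-1)V$.

\smallskip
Together, (a)--(d) give
\[
V_{\Lambda_m}(\bY)\ge\big[1-C_\kappa2^{-k}-(16k+2)\tau(\lambda/2)\big]V .
\]
With our choice of $k$, this implies \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

We need a cutoff function that equals one on the support. To avoid losing a logarithm, we build it from nonnegative trigonometric polynomials whose degrees are small on average. Let $U_d$ be the set of points at distance less than $d$ from $\{t_q:q\in\cS\}$.

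\begin{lemma}\label{lem:cut}
For $0<d\le\pi$ there are countably many nonnegative trigonometric polynomials $\chi_\xi$, of degrees $m_\xi$, with the following properties. Their sum $\chi$ is at most $1$, equals $1$ at $t_q$ for $q\in\cS$, and is at most $1/2$ outside $U_d$. Moreover,
\[
\sum_\xi m_\xi\chi_\xi\le\frac Cd\ \text{ on }\TT,\qquad\int\chi^2d\fm\le\frac{2|\cS|d}\pi .
\]
\end{lemma}

\begin{proof}
Mollifying the indicator of $U_{d/2}$ gives a function $0\le h\le1$ that equals one at the $t_q$, vanishes outside $U_d$, and satisfies $|h''|\le C/d^2$. By Jackson's theorem \cite[Chapter 7]{DL}, $h$ is within $C\|h''\|_\infty/(n+1)^2$ of a real trigonometric polynomial of degree at most $n$. Taking differences of such approximants, we write $h=\sum_{i\ge0}h_i$, where $h_i$ has degree at most $2^i/d$ and $|h_i|\le C_04^{-i}$.

Put $C_1=4C_0/3$. The polynomials $(h_i+C_04^{-i})/(1+C_1)$ are nonnegative, and their sum is $(h+C_1)/(1+C_1)$. This sum is at most one, equals one at the $t_q$, and equals $C_1/(1+C_1)<1$ outside $U_d$. Call $\sup_\TT\sum_\xi m_\xi\chi_\xi$ the cost of a family. This family has cost at most $C/d$.

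If two families have sums at most one, their pairwise products form a family whose sum is the product of the sums, and whose cost is at most the sum of the costs. A fixed power of the family above therefore has cost at most $C/d$, and its sum $\chi^{(d)}$ is at most $1/2$ outside $U_d$.

Finally, let $\chi$ be the product of the $\chi^{(2^id)}$ over all $i\ge0$ with $2^id\le\pi$. Its cost is at most $C/d$, and $\chi\le2^{-i-1}$ outside $U_{2^id}$. Since $\fm(U_s)\le|\cS|s/\pi$,
\[
\int\chi^2d\fm\le\frac{|\cS|d}\pi\Big(1+\sum_{i\ge0}2^{i+1}4^{-i-1}\Big)=\frac{2|\cS|d}\pi .\qedhere
\]
\end{proof}

We now prove the theorem. If $\rho>N/2$, then $\bE_\rho^\ep=0$. If $\rho<\rho_0$, the estimate holds once $C_\kappa$ is large enough. So assume $\rho_0\le\rho\le N/2$. Write $V=V_{\Lambda_0}(\bX)$, and take $\chi$ from Lemma \ref{lem:cut} with $d=2\pi\rho/N$.

\medskip\noindent\emph{Measures that fit the exact data.}
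Let $\bZ$ be any measure with the same moments as $\bX$ on $\Lambda_0$. Then $\chi_\xi\bZ$ and $\chi_\xi\bX$ have the same moments on $\Lambda_{m_\xi}$. Lemma \ref{lem:many}, applied to $\chi_\xi\bX$, gives
\[
\int\chi_\xi\,d|\bZ|\ge(1-\vartheta_\xi)V_{\Lambda_0}(\chi_\xi\bX),\qquad\vartheta_\xi=\min\Big\{1,\ C_\kappa\Theta(\rho)\Big(1+\frac{m_\xi\rho}N\Big)\Big\}.
\]
By Lemma \ref{lem:cut}, the function $\zeta=\sum_\xi\vartheta_\xi\chi_\xi$ is at most $C_\kappa\Theta(\rho)$. Lemma \ref{lem:comp} then gives $V_{\Lambda_0}(\zeta\bX)\le C_\kappa\Theta(\rho)V$. We sum over $\xi$, using that $V_{\Lambda_0}$ is a seminorm and that $\chi\bX=\bX$. The result is
\begin{equation}\label{eq:near}
\int\chi\,d|\bZ|\ge V_{\Lambda_0}(\bX-\zeta\bX)\ge[1-C_\kappa\Theta(\rho)]V .
\end{equation}

\noindent\emph{The noise.}
Let $\bm w_k$ be the rows of $\bG(\bX^\ep-\bX)$, and put $\bm h(t)=\sqrt N\sum_k\bm w_ke^{-ikt}$. By \eqref{eq:basic}, its $L^2(\fm)$ norm is at most $2\ep\sqrt N$. The measure $\bZ=\bX^\ep-\bm h\,\fm$ has the same moments as $\bX$ on $\Lambda_0$. Since $\int\chi^2d\fm\le4\rho|\cS|/N$, the Cauchy--Schwarz inequality and \eqref{eq:near} give
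\begin{equation}\label{eq:last}
[1-C_\kappa\Theta(\rho)]V-4\ep\sqrt{\rho|\cS|}\le\int\chi\,d|\bX^\ep|\le\|\bX^\ep\|_{1,2}-\frac12\|\bE^\ep_\rho\|_{1,2}.
\end{equation}

\noindent\emph{The mesh.}
Let $V'$ be the smallest norm of a matrix $\bZ$ with $\bG\bZ=\bG\bX$. Such matrices are feasible in \eqref{eq:P}, so $\|\bX^\ep\|_{1,2}\le V'$. By finite dimensional duality, $V'=\Re\int d\bX\,\bP$ for some $\bP\neq0$ with frequencies in $\Lambda_0$ and $\|\bP(t_j)\|_2\le1$ on the mesh.

Let $\|\bP(t)\|_2$ attain its maximum $b$ on $\TT$ at $t_*$. The real function
\[
g(t)=b^{-1}\Re\big[e^{-i(N-1)(t-t_*)/2}\,\bP(t_*)^\star\bP(t)\big]
\]
has exponential type less than $N/2$, and $|g|\le b=g(t_*)$. By Bernstein's inequality, $|g''|\le bN^2/4$. Some mesh point is within $\pi\delta/N$ of $t_*$, so $b(1-\pi^2\delta^2/8)\le1$. By \eqref{eq:dual},
\[
V\ge V'/b\ge(1-\pi^2\delta^2/8)\|\bX^\ep\|_{1,2}.
\]
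We may assume that $C_\kappa\Theta(\rho)\le1$ in \eqref{eq:last}, since otherwise the theorem is trivial. Substituting the last bound in \eqref{eq:last} and using $\pi^2/4<3$, we obtain \eqref{eq:main}. \qed

\section{Summary}\label{sec:sum}

For the SAR sensing matrix, diversity of the views can replace separation of the scatterers in the support estimate for MMV imaging. Up to noise and mesh terms, the fraction of the image beyond $\rho$ cells from the support is bounded in terms of $\rho$ and a local condition number of the rows alone. For orthogonal rows the bound has the optimal order $1/\rho$, while a single view admits no such bound. For general sensing matrices and orthogonal rows, the error is quadratic in the interaction coefficient.

Theorem \ref{thm:main} is one-dimensional and assumes a mesh that covers the whole unambiguous interval. We do not know whether the rates in cases (ii) and (iii) are optimal.

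\appendix
\section{Proof of Proposition \ref{prop:sharp}}\label{ap:sharp}

Let $n=N-1$. We use the equivalent matrix \eqref{eq:Gc}, whose frequencies are the integers $|k|\le n/2$. The mesh is equispaced, contains $0$, and has a multiple of $24n$ points.

\medskip\noindent\emph{Part (a).}
Let $\theta=\pi/(4n)$, $\alpha=\pi/8$, and
\[
\bX=\tfrac12(1,1)\,\delta_\theta+\tfrac12(1,-1)\,\delta_{-\theta}.
\]
Then $\|\bX\|_{1,2}=\sqrt2$, and the moments of $\bX$ are $(\cos k\theta,\,i\sin k\theta)$. Put $\bQ(t)=(\cos(nt/2),\sin(nt/2))$. For a scalar measure $\sigma$, the measure $\bQ\sigma$ has these moments if and only if
\begin{equation}\label{eq:mom}
\int e^{ilt}d\sigma=c_l:=\sqrt2\cos(\alpha+|l|\theta),\qquad|l|\le n .
\end{equation}

Define $c_l$ by the same formula for $|l|\le3n$, and extend it with period $6n$. The expression $c_{l+1}+c_{l-1}-2c_l\cos\theta$ equals $-2\sqrt2\sin\alpha\sin\theta$ at $l=0$, has the opposite value at $l=3n$, and vanishes elsewhere in a period. A discrete Fourier transform shows that \eqref{eq:mom} holds for
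\[
\sigma=\sum_{0<j<6n,\ j\text{ odd}}\frac{\sqrt2\sin\alpha\sin\theta}{3n\,[\cos\theta-\cos(\pi j/(3n))]}\,\delta_{\pi j/(3n)} .
\]
This is a positive measure on the mesh.

Every feasible $\bZ$ satisfies $\|\bZ\|\ge\int d\bZ\,\bQ^\star=c_0$, and $\bQ\sigma$ attains equality. Hence every minimizer has the form $\bQ\sigma'$, with $\sigma'\ge0$ satisfying \eqref{eq:mom}.

Let $l=\lfloor n/(9\rho)\rfloor$ and $x=l\theta$, so that $\pi/(72\rho)\le x\le\pi/36$. The function
\[
f(t)=(1-\cos lt)(1-2\cos lt)=2-3\cos lt+\cos2lt
\]
is at most $6$. It is nonpositive for $|t|\le3\pi\rho/n$, and this set contains all points within $\rho$ cells of $\pm\theta$. By \eqref{eq:mom} and Taylor's formula,
\[
6\|\bE^0_\rho\|_{1,2}\ge\int f\,d\sigma'=2c_0-3c_l+c_{2l}\ge\sqrt2\,(x\sin\alpha-2x^2)\ge\frac{\sqrt2\,x}5 .
\]
This proves (a), because $\pi/2160>1/700$.

\medskip\noindent\emph{Part (b).}
Let $s_l=(2l+1)\pi/n$ and $b_l=2(-1)^l/(n\sin s_l)$, for $0\le l<n$. If $f$ is a trigonometric polynomial of degree at most $n/2$, then $f(t)/(\sin t\,\cos(nt/2))$ decays as $|\operatorname{Im}t|\to\infty$. Its residues over a period sum to zero, which gives
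\[
f(0)-f(\pi)=\sum_lb_lf(s_l).
\]
Thus the scenes
\[
\bX=\delta_0-\delta_\pi-\sum_{s_l>\pi}b_l\delta_{s_l},\qquad\bZ=\sum_{s_l<\pi}b_l\delta_{s_l}
\]
have the same data.

The polynomial $\sin(nt/2)$ equals the sign of $b_l$ on the support of $\bZ$, so $\bZ$ is a minimizer. It has modulus one only at the $n$ points $s_l$, whose columns in $\bG$ are linearly independent. So $\bZ$ is the only minimizer.

By symmetry, $\|\bX\|=\|\bZ\|+2$. Moreover,
\[
\|\bZ\|\ge\frac4\pi\sum_{l<n/4}\frac1{2l+1}\to\infty\qquad\text{as }n\to\infty .
\]
The mass of $\bZ$ within $\rho$ cells of the support of $\bX$ lies near $0$ and $\pi$. It is at most $2\sum_{l<\rho}(2l+1)^{-1}$, which does not depend on $n$. This proves (b). \qed

\end{document}
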